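# The Value of a Predictor Graph in Survival Analysis: Minimax Rates for a Hazard Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a known predictor graph helps in estimating one coefficient of a high-dimensional Cox model when censoring depends on the covariates in an unknown way. Suppose there are $n$ observations, $p\ge n$ predictors and $s$ nonzero coefficients, and put $k=s\log p$. For $s\le p^{1/2-\eta}$, the minimax error has order $n^{-1/2}$, $k^{1/2}n^{-3/4}$, $k^{1/6}n^{-1/2}$ or $n^{-1/3}$, with transitions at $k=n^{1/2}$, $n^{3/4}$ and $n$. Without the graph, the error is at least of order $\min(1,k/n)$. If no sparsity is assumed, the minimax rate jumps from $n^{-1/2}$ for $p\le n^{1-\eta}$ to $n^{-1/3}$ for $p\ge n^{1+\eta}$. The rates are attained in polynomial time, and knowing the whole predictor distribution does not improve them. For Gaussian predictors and independent censoring, the graph gives the rate $n^{-1/2}$ in every dimension.

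## 1 Introduction

Survival registries, such as those of transplant recipients, record many correlated predictors. The analyst wants to know which of them change the hazard, and by how much. Often the dependence among the predictors is known in outline, as a graph. Xie, He, Keskinocak and Xie [1] use this graph to regularize the Cox model, following the linear-model proposal of Yu and Liu [2]; a different network penalty appears in [3]. The error bound in [1] is informative when $p\log p$ is small compared with $n$, and its limit theorem keeps $p$ fixed. Neither result shows that the graph permits anything that is impossible without it.

This paper answers that question for the estimation of a single log hazard ratio. Table 1 gives the answer for sparse models. The graph improves the attainable order of accuracy as soon as $s\log p\gg\sqrt n$. When $s\log p\ge n$, consistent estimation is possible with the graph and impossible without it.

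**Table 1.** Error for one coefficient, with $k=s\log p$, $p\ge n$ and $2\le s\le p^{1/2-\eta}$.

| Range of $k$ | Minimax rate with the graph | Lower bound without it |
|---|---|---|
| $k\le n^{1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $n^{1/2}\le k\le n^{3/4}$ | $k^{1/2}n^{-3/4}$ | $k/n$ |
| $n^{3/4}\le k\le n$ | $k^{1/6}n^{-1/2}$ | $k/n$ |
| $k\ge n$ | $n^{-1/3}$ | $1$ |

One line of earlier work constructs tests and intervals for sparse Cox models. The conditions of Fang, Ning and Liu [4] and of Yu, Bradic and Samworth [5] include $k=o(\sqrt n)$, which is the first row of the table. Fan, Gao, Li and Lv [6] develop orthogonal scores for a treatment effect. Van Lancker, Dukes and Vansteelandt [7] explain how covariate-dependent censoring biases tests after variable selection, even in a randomized trial. Our lower bound shows how much of this bias no procedure can remove.

A second line concerns the value of knowing the design. In linear regression, the optimal interval length for a coefficient is $n^{-1/2}+k/n$ when the covariance is unknown and $n^{-1/2}$ when it is known [8, 9]. The last three rates in the middle column of Table 1 have no counterpart there. For dense problems with $p<n$, jackknifing gives root-$n$ inference for general estimating equations up to about $p=n^{2/3}$ [10]. Sample-split Taylor expansions reach higher dimensions for smooth functionals [11]. We adapt the latter idea to obtain the rate $n^{-1/2}$ in the Cox model for all $p\le n^{1-\eta}$, and we show that this exponent of $n$ cannot be exceeded.

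The difficulty particular to survival data is that the graph describes the cohort at entry. Failures and censoring then reshape the risk set in an unknown way. Our estimator therefore uses early failures, and it repairs the covariate balance each time a subject leaves. Our lower bound constructs a censoring mechanism that masks a real effect at all later times.

Section 1.1 records the origins of the techniques, and Section 2 sets up the problem. Section 3 describes the estimator, and Section 4 states the theorems. Section 5 gives examples and Section 6 concludes. The appendix contains all proofs.

### 1.1 Earlier Work on Short Durations and Hidden Covariates

Identification from short durations is classical in frailty and competing-risks models [12, 13], where it leads to rates slower than $n^{-1/2}$ [14, 15]. In our model every covariate is observed, but a direction that cannot be learned acts as a frailty. That high-dimensional covariates can defeat all estimators under an unknown selection mechanism is the theme of Robins and Ritov [16].

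Our estimating equation is of the type introduced by Robins, Mark and Newey [17]. Its weights combine Efron's redistribution to the right [18] with approximate balancing [19]. The pilot estimator uses the paired likelihood of [20] and is analyzed as in [21]. The lower bounds use sparse mixtures as in [8, 22], and moment matching along a hidden direction as in [23].

## 2 Preliminaries

### 2.1 Cox Model with Censoring

A subject has predictors $x\in\mathbb R^p$ with $p\ge3$, a failure time $T$ and a censoring time $C$. Given $x$, the two times are independent, and $T$ has hazard
$$h(t\mid x)=h_0(t)\exp(\beta^\top x).$$
Put $H_0(t)=\int_0^th_0$. We observe $n$ independent copies of $(x,y,\delta)$, where $y=\min(T,C,1)$ and $\delta=\mathbf 1\{T\le\min(C,1)\}$. The counting and at-risk processes are $N_i(t)=\delta_i\mathbf 1\{y_i\le t\}$ and $Y_i(t)=\mathbf 1\{y_i\ge t\}$.

### 2.2 Predictor Graph

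The target is $\beta_1$, and we write $x=(x_1,x_-)$ and $\beta=(\beta_1,\beta_-)$. Let $\mathcal N$ be the set of neighbors of node 1 in a known graph $G$, excluding node 1 itself, and let $d=|\mathcal N|$. If $x$ is centered Gaussian and its precision matrix is supported on $G$, then
$$x_1=\gamma^\top x_{\mathcal N}+z,\qquad \mathbb E[z\mid x_-]=0,\tag{1}$$
for an unknown $\gamma\in\mathbb R^d$. We use the graph only through (1).

### 2.3 Minimax Error

Fix $\alpha\in(0,1/4]$. For a class $\mathcal P$ of models, define
$$\mathcal R(\mathcal P)=\inf\Big\{r:\ \text{some estimator satisfies }\sup_{P\in\mathcal P}P(|\hat\beta_1-\beta_1|>r)\le\alpha\Big\}.$$
This is the smallest half-width of a uniformly valid confidence interval of fixed length. With $k=s\log p$, put
$$\tau_*=\min\Big\{1,\ \max\Big(\frac{\sqrt n}{k},\ \min(k,n)^{-1/3}\Big)\Big\},\qquad r_n=(n\tau_*)^{-1/2}.\tag{2}$$
Then $r_n$ is the middle column of Table 1.

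## 3 Graph-Based Estimation for the Cox Model

**Remark 1 (Motivation).** For uncensored data with $x\sim N(0,\Omega^{-1})$, Remark 1 of [1] gives $\beta=\Omega\,\mathbb E[-x\log H_0(y)]$. There is a version that tolerates censoring and does not involve $H_0$. As $t\downarrow0$, the law of $x$ among subjects seen to fail by time $t$ tends to the exponential tilt $N(\Omega^{-1}\beta,\Omega^{-1})$. Hence
$$\beta=\Omega\,\lim_{t\downarrow0}\mathbb E[x\mid N(t)=1].$$
The first row of this identity involves only node 1 and its neighbors. The statistical question is how far from time zero one can go.

The estimator splits the sample into three blocks of equal size. Only constants are affected, so we write as though each block had $n$ observations. The constant $M$ is specified in Section 4. Throughout, $c$ and $K$ are positive constants depending only on $M$. The constants $c_\alpha$ and $K_\alpha$ may also depend on $\alpha$ and on a fixed $\eta\in(0,1/2)$.

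**Step 1 (Neighborhood regression).** On the first block, regress $x_1$ on $x_{\mathcal N}$ by least squares to obtain $\hat\gamma$. Put $\tilde z=x_1-\hat\gamma^\top x_{\mathcal N}$.

**Step 2 (Pilot).** If $k>c_\alpha n$, put $\tilde\beta=0$. Otherwise divide the second block into $m=\lfloor n/2\rfloor$ pairs. For a pair $(x,y,\delta)$, $(x',y',\delta')$, let
$$D=(x-x')\big(\delta\mathbf 1\{y<y'\}-\delta'\mathbf 1\{y'<y\}\big).$$
With $\ell(t)=\log(1+e^{-t})$ and $\lambda=K_\alpha\sqrt{\log p/n}$, take
$$\tilde\beta\in\arg\min_{\|b\|_2\le M}\ \frac1m\sum_{i=1}^m\ell(b^\top D_i)+\lambda\|b\|_1.$$

**Step 3 (Redistribution).** On the third block, use the window $[0,\tau]$ with $\tau=c_\alpha\tau_*$. At time $t$, subject $i$ has weight $W_i(t)=Y_i(t)\tilde z_i+v_i(t)$. Let $R_i(t)=W_i(t)-\tilde z_i$ be the change in weight since entry. Choose $v(t)$ to minimize $n^{-1}\sum_iv_i^4$ subject to
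$$v_i=0\text{ if }Y_i(t)=0,\qquad\sum_iR_i(t)=0,\qquad\Big\|\frac1n\sum_iR_i(t)x_i\Big\|_\infty\le\mu.\tag{3}$$
Here $\mu=K(\sqrt{\tau\log p/n}+\log p/n)$ if $k\le n^{3/4}$, and $\mu=\infty$ otherwise. If (3) is infeasible or the minimum exceeds 1, put $v(t)=0$.

**Step 4 (Estimating equation).** Let $\hat\beta_1$ minimize $|\Psi(\theta)|$ over a grid of mesh $1/n$ in $[-M,M]$, where
$$\Psi(\theta)=\frac1n\sum_i\int_0^\tau W_i(t)\exp\big(-\theta x_{i1}-\tilde\beta_-^\top x_{i,-}\big)\,dN_i(t).$$

The weights are needed only at failure times. The procedure thus consists of $O(n)$ convex programs and a one-dimensional search.

Constraint (3) balances only the *change* in the weights. About $n\tau$ subjects leave during the window, so the tolerance is smaller than the usual one by a factor of order $\sqrt\tau$. If the pilot has error $\varepsilon$, the proof bounds the bias by $\tau\varepsilon$, and also by $\sqrt\tau\varepsilon^2$ when $\mu<\infty$. The stochastic error is $(n\tau)^{-1/2}$, and balancing it against the bias gives (2).

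## 4 Theoretical Guarantees

Call a random vector $w$ *$M$-regular* if $\mathbb E\exp\{(a^\top w)^2/M\}\le2$ and $\mathbb E(a^\top w)^2\ge1/M$ for every unit vector $a$. Fix $M\ge4$.

**Assumption 1 (Survival model).**

1. The vector $x$ is centered and $M$-regular.
2. We have $\|\beta\|_2\le M$, $\|\beta\|_0\le s$, and $1/M\le h_0\le M$ on $[0,1]$.
3. We have $\mathbb P(C<t\mid x)\le Mt$ for $t\in[0,1]$.

**Assumption 2 (Predictor graph).** Equation (1) holds, with $\mathbb Ez^2\ge1/M$ and $\mathbb E[z^4\mid x_-]\le M$.

Assumption 1(3) allows any censoring hazard bounded by $M$, with arbitrary dependence on time and on all the predictors. The choice $s=p$ imposes no sparsity. Unlike [1], we do not require the support of $\beta$ to be a union of components of $G$. We also place no sparsity condition on the inverse information matrix.

Let $\mathcal P(s)$ be the class defined by Assumption 1, and let $\mathcal P_G(s)$ be the subclass that also satisfies Assumption 2. All statements below hold for $n\ge n_0(M,\alpha,\eta)$.

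**Theorem 1 (Upper Bound).** *Let $p\ge n$, $1\le s\le p$ and $d\le c_\alpha n$. For every model in $\mathcal P_G(s)$, the estimator of Section 3 satisfies*
$$\mathbb P\big(|\hat\beta_1-\beta_1|\le K_\alpha r_n\big)\ge1-\alpha.$$

**Theorem 2 (Matching Lower Bound).** *Let $p\ge n$, and suppose that either $2\le s\le p^{1/2-\eta}$ or $n^{1+\eta}\le s\le p$. For every graph $G$,*
$$\mathcal R(\mathcal P_G(s))\ge c_\alpha r_n.$$
*This remains true if it is known that $x\sim N(0,I_p)$, that $h_0=1$, and that the censoring hazard lies in $[1/2,3/2]$.*

Thus the neighbors of one node are worth as much, in order of magnitude, as the full predictor distribution. When $p\ge n^3$, monotonicity in $s$ extends the lower bound to every $s\ge2$.

Without sparsity, the exponent changes discontinuously as $p$ passes $n$.

**Theorem 3 (Transition without Sparsity).**

1. *If $p\le n^{1-\eta}$, then $\mathcal R(\mathcal P(p))\asymp\mathcal R(\mathcal P_G(p))\asymp n^{-1/2}$. The rate is attained in polynomial time without the graph.*
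2. *If $p\ge n^{1+\eta}$ and $d\le c_\alpha n$, then $\mathcal R(\mathcal P_G(p))\asymp n^{-1/3}$.*

The last theorem separates the effect of the graph from that of censoring.

**Theorem 4 (Roles of the Graph and of Censoring).**

1. *If $p\ge n$ and $2\le s\le p^{1/2-\eta}$, then $\mathcal R(\mathcal P(s))\ge c_\alpha\{n^{-1/2}+\min(1,k/n)\}$. This holds already for Gaussian predictors and censoring independent of $(x,T)$.*
2. *Let $d\le c_\alpha n$. On the subclass of $\mathcal P_G(p)$ with Gaussian predictors and censoring independent of $(x,T)$, the minimax error has order $n^{-1/2}$ for every $p$.*

## 5 Examples

### 5.1 Sparse, Ring and Community Graphs

Consider a Gaussian design on any of the three topologies studied in [1], with covariance eigenvalues bounded above and below. Theorem 1 applies to every node of degree at most $c_\alpha n$. A community may therefore have size proportional to $n$, and the total number of predictors is unrestricted. When $k\ge n$, the estimator reads only the columns of the node and its neighbors.

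### 5.2 Categorical Predictors

The proof of Theorem 1 uses only that $x_{\mathcal N}$ is a known $M$-regular function of $x_-$. It may be replaced in (1) by any such feature vector. For a discrete Markov random field, take the indicators of the neighborhood configurations. Then (1) is automatic, and this vector is regular when each configuration has probability bounded below.

### 5.3 Randomized Trials

A randomized treatment $x_1=\pm1$ with equal allocation is an isolated node, so Theorem 1 applies with $d=0$. The proof of Theorem 2 also applies. It uses the law of $x_1$ only through its independence from $x_-$ and the finiteness of $\mathbb Ee^{x_1^2/5}$.

One of the two hypotheses in that proof has $\beta_1=0$. Under the conditions of Theorem 2, $r_n$ is therefore the order of the smallest treatment effect that a uniformly valid test can detect. With $p\ge n^{1+\eta}$ baseline covariates and no sparsity, it is $n^{-1/3}$ despite randomization.

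## 6 Conclusion and Discussions

A known predictor graph improves the minimax rate for a hazard ratio beyond the root-$n$ sparsity threshold, and it permits estimation with no sparsity in any dimension. Covariate-dependent censoring limits the gain to the rates in Table 1.

Several questions remain. Theorem 2 leaves a gap, roughly $\sqrt p\le s\le n$ when $p<n^2$, and Theorem 3 does not cover $p\asymp n$. The window in Step 3 uses an upper bound on $s$. We have not optimized constants or studied finite-sample performance, and the sample splitting in Theorem 3 is costly when $\eta$ is small.

## Appendix A Proofs

Write $\langle a,b\rangle_n=n^{-1}\sum_ia_ib_i$ and $\|a\|_{n,q}=(n^{-1}\sum_i|a_i|^q)^{1/q}$. For a function $F$ of $x$, write $\|F\|_{L^q}=(\mathbb E|F(x)|^q)^{1/q}$.

Besides symmetrization, contraction and the Efron–Stein inequality, we use two standard facts [24, 25]. Each holds with probability at least $1-2e^{-w}$.

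- **Bernstein's inequality.** If independent centered variables satisfy $\mathbb E|Z_i|^q\le\tau(Kq)^q$ for all integers $q\ge2$, then $|n^{-1}\sum_iZ_i|\le K'(\sqrt{\tau w/n}+w/n)$.
- **Second-moment concentration.** For $n$ i.i.d. vectors in $\mathbb R^d$ with bounded sub-Gaussian norm and $d+w\le n$, the sample second-moment matrix is within $K\sqrt{(d+w)/n}$ of its mean in operator norm.

### A.1 The Upper Bound

Assumption 1 gives $\mathbb P(Y(t)=0\mid x)\le Mt(1+e^{\beta^\top x})$. By the Cauchy–Schwarz inequality,
$$\mathbb E\big[(1-Y(t))|F(x)|\big]\le Kt\|F\|_{L^2}.\tag{4}$$

**Lemma 1 (Pilot).** *The vector $D$ has sub-Gaussian norm at most $K$, and it satisfies $\mathbb E[D\ell'(\beta^\top D)]=0$ and $\mathbb EDD^\top\succeq cI$. If $k\le c_\alpha n$, then with probability at least $1-\alpha/5$,*
$$\|\tilde\beta-\beta\|_2\le K_\alpha\sqrt{k/n},\qquad\|\tilde\beta-\beta\|_1\le K_\alpha s\sqrt{\log p/n}.$$

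*Proof.* The tail bound follows from $|a^\top D|\le|a^\top(x-x')|$. Next,
$$\mathbb P(\delta=1,\,y<y'\mid x,x')=e^{\beta^\top x}\int_0^1h_0(t)\,\mathbb P(y\ge t\mid x)\,\mathbb P(y'\ge t\mid x')\,dt.$$
The integral is symmetric in $(x,x')$, and so is $e^{\beta^\top x}\ell'(\beta^\top(x-x'))$. The contributions of the two possible orders to $\mathbb E[D\ell'(\beta^\top D)]$ therefore cancel.

For a unit vector $a$, we have $\mathbb E[(a^\top(x-x'))^2e^{\beta^\top x}]\ge\mathbb Ee^{\beta^\top x}/M\ge1/M$. Restricting the integral to $[0,t_0]$ and using (4) gives
$$\mathbb E(a^\top D)^2\ge(t_0/M)(1/M-Kt_0).$$
This is at least $c$ for a small constant $t_0$.

Let $\mathcal L$ be the unpenalized loss and put $e=\tilde\beta-\beta$. The coordinates of $\nabla\mathcal L(\beta)$ are averages of centered sub-Gaussian variables. Hence $\|\nabla\mathcal L(\beta)\|_\infty\le\lambda/2$ with probability at least $1-\alpha/10$. On this event, comparing the objective at $\tilde\beta$ and at $\beta$ gives $\|e\|_1\le4\sqrt s\|e\|_2$ and
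$$\mathcal L(\beta+e)-\mathcal L(\beta)-e^\top\nabla\mathcal L(\beta)\le\tfrac32\lambda\sqrt s\|e\|_2.\tag{5}$$

For a constant $B$, put $\zeta(t)=\min\{|t|,(2B-|t|)_+\}^2$ and
$$Z(a)=\frac1m\sum_i\zeta(a^\top D_i)\mathbf 1\{|\beta^\top D_i|\le B\}.$$
If $B$ is large, then $\mathbb EZ(a)\ge c$ for every unit $a$. The function $\zeta$ is $2B$-Lipschitz and vanishes at zero. Symmetrization and contraction give
$$\mathbb E\sup_{\|a\|_1\le4\sqrt s}|Z(a)-\mathbb EZ(a)|\le K\sqrt{k/n}.$$
So, with probability at least $1-\alpha/10$, we have $Z(a)\ge c/2$ for all unit $a$ in this set.

Since $\|e\|_2\le2M$ and $\ell''$ is bounded below on compact sets, the left side of (5) is at least $c\|e\|_2^2Z(e/\|e\|_2)$. Both error bounds follow. ∎

**Lemma 2 (Neighborhood regression).** *Let $d\le cn$, and let $b\in\mathbb R^d$ be independent of the first block. With probability at least $1-\alpha/5$,*
$$\|\hat\gamma-\gamma\|_2\le K_\alpha\sqrt{d/n},\qquad|b^\top(\hat\gamma-\gamma)|\le K_\alpha\|b\|_2/\sqrt n.$$

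*Proof.* With probability at least $1-2e^{-cn}$, the sample second-moment matrix of $x_{\mathcal N}$ is at least $I/(2M)$. Condition on all values of $x_-$ in the block, on this event. By Assumption 2, $\hat\gamma-\gamma$ has mean zero and covariance at most $KI/n$. Apply Markov's inequality. ∎

**Lemma 3 (Weights).** *Fix the first two blocks, with $\|\hat\gamma-\gamma\|_2\le1$. For each $t\le\tau$ there is an event $\mathcal E_t$, of probability at least $1-Kn^{-4}$, on which (3) holds and $\|v(t)\|_{n,4}\le K\tau$. Moreover,*
$$\mathbb E\|R(t)\|_{n,2}^2\le K\tau,\qquad\mathbb E\|W(t)\|_{n,4}^4\le K.\tag{6}$$

*Proof.* The variable $\tilde z$ has sub-Gaussian norm at most $K$. Put $\bar x=(1,x)$ and $Y=Y(t)$. By (4), $\mathbb E[Y\bar x\bar x^\top]\succeq I/(2M)$ for small $\tau$, and
$$b=\mathbb E[Y\bar x\bar x^\top]^{-1}\,\mathbb E[(1-Y)\tilde z\bar x]$$
satisfies $\|b\|_2\le K\tau$.

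The variable $R^\circ=Yb^\top\bar x-(1-Y)\tilde z$ has $\mathbb E[R^\circ\bar x]=0$. Again by (4), $\mathbb E|R^\circ\bar x_j|^q\le\tau(Kq)^q$ for every $j$ and every $q\ge2$. Outside an event of probability $Kn^{-4}$, the following hold.

- By Bernstein's inequality, $|\langle R^\circ,1\rangle_n|\le K(\sqrt{\tau\log n/n}+\log n/n)\le\tau$. The last step uses $\tau\ge c_\alpha n^{-1/3}$.
- By Hoeffding's inequality, $\langle Y,1\rangle_n\ge1/2$.
- We have $\|b^\top\bar x\|_{n,4}\le K\tau$. Indeed, the centered average of $(b^\top\bar x_i/\|b\|_2)^4$ has eighth moment at most $Kn^{-4}$.
- If $\mu<\infty$, so that $\log p\le n^{3/4}$, union bounds give $\max_j\|x_j\|_{n,1}\le K$ and $\max_j|\langle R^\circ,x_j\rangle_n|\le\mu/2$.

On this event put
$$v_i=Y_i\Big(b^\top\bar x_i-\frac{\langle R^\circ,1\rangle_n}{\langle Y,1\rangle_n}\Big).$$
Since $\log n\le\log p$, this vector satisfies (3) when the constant in $\mu$ is large. Its norm $\|v\|_{n,4}$ is at most $K\tau\le1$, so the same is true of the minimizer.

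Finally, $\|v(t)\|_{n,4}\le1$ always holds. Together with (4), this gives (6). ∎

**Proof of Theorem 1.** Put $\Delta=\beta_--\tilde\beta_-$, $f(x)=e^{\Delta^\top x_-}$ and $\varepsilon^2=\min(k,n)/n$. We always have $\|\Delta\|_2\le2M$. Apply Lemma 1, and apply Lemma 2 with $b=\mathbb E[x_{\mathcal N}f]$. With probability at least $1-2\alpha/5$, the first two blocks satisfy
$$\|\Delta\|_2\le K_\alpha\varepsilon,\qquad\|\hat\gamma-\gamma\|_2\le K_\alpha\sqrt{d/n}\le1,\qquad|\mathbb E\tilde zf|\le K_\alpha n^{-1/2},$$
and also $\|\Delta\|_1\le K_\alpha s\sqrt{\log p/n}$ when $k\le n^{3/4}$. The third bound uses $\mathbb Ezf=0$. Fix such blocks.

*A linear functional.* For a function $F$ of $x$, define
$$I(F)=\frac1{nH_0(\tau)}\sum_i\int_0^\tau W_i(t)F(x_i)e^{-\beta^\top x_i}\,dN_i(t).$$
The weights are functions of the covariates and of $Y(t)$, so they are predictable. They vanish off the risk set. The intensity of $N_i$ is $Y_ih_0e^{\beta^\top x_i}$, and hence
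$$I(F)=\langle\tilde z,F\rangle_n+\frac1{H_0(\tau)}\int_0^\tau\langle R(t),F\rangle_n\,h_0(t)\,dt+\mathcal M,$$
where $\mathcal M$ is a sum of orthogonal martingale integrals. By (6) and the Cauchy–Schwarz inequality,
$$\mathbb E\mathcal M^2=\frac1{nH_0(\tau)^2}\int_0^\tau\mathbb E\langle W(t)^2,F^2e^{-\beta^\top x}\rangle_n\,h_0(t)\,dt\le\frac{K\|F\|_{L^8}^2}{n\tau}.$$
Therefore
$$\mathbb E|I(F)-\mathbb E\tilde zF|\le\frac{K\|F\|_{L^8}}{\sqrt{n\tau}}+\sup_{t\le\tau}\mathbb E|\langle R(t),F\rangle_n|.\tag{7}$$

Put $F_a=f\int_0^{x_1}e^{aw}\,dw$. With $a=\beta_1-\theta$, we have
$$\Psi(\theta)/H_0(\tau)=I(f)+aI(F_a).\tag{8}$$

*The value at the truth.* By (6) and Hölder's inequality, the complement of $\mathcal E_t$ contributes at most $K/n$ to $\mathbb E|\langle R(t),f\rangle_n|$. On $\mathcal E_t$ we have $\langle R(t),f\rangle_n=\langle R(t),f-1\rangle_n$.

Suppose first that $k>n^{3/4}$. Write $R=v-(1-Y)\tilde z$. Lemma 3 and (4) bound the contribution of $\mathcal E_t$ by
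$$K\tau\|f-1\|_{L^2}\le K_\alpha\tau_*\varepsilon=K_\alpha r_n.$$

Suppose next that $k\le n^{3/4}$. On $\mathcal E_t$, constraint (3) gives
$$|\langle R(t),f-1\rangle_n|\le\mu\|\Delta\|_1+\|R(t)\|_{n,2}\,\|f-1-\Delta^\top x_-\|_{n,2}.$$
In this range, $\log p/n\le n^{-1/4}\le\tau_*\le\sqrt n/k$. Also $\|f-1-\Delta^\top x_-\|_{L^2}\le K\|\Delta\|_2^2$. By (6), the right side has expectation at most $K_\alpha\sqrt{\tau_*}\,k/n\le K_\alpha r_n$.

In both cases, (7) shows that $|I(f)|\le K_\alpha r_n$ with probability at least $1-\alpha/5$.

*The slope.* Let $|a|\le2M$. Both $f$ and $x_1-z$ are functions of $x_-$, so
$$\mathbb EzF_a=\mathbb E\Big[zf\int_{x_1-z}^{x_1}e^{aw}dw\Big]\ge\mathbb E[z^2V],\qquad V=fe^{-2M(|x_1|+|z|)}.$$
Since $(\mathbb Ez^2)^2\le\mathbb E[z^2V]\,\mathbb E[z^2/V]$, we obtain $c\le\mathbb EzF_a\le K$. Replacing $z$ by $\tilde z$ changes this expectation by at most $K_\alpha\sqrt{d/n}$.

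The $L^8$ norms of $F_a$ and $\partial_aF_a$ are at most $K$. Apply (7) and (6) to $F_0$ and to $\partial_aF_a$, and integrate over $a$. This gives
$$\mathbb E\sup_{|a|\le2M}|I(F_a)-\mathbb E\tilde zF_a|\le K\{\sqrt\tau+(n\tau)^{-1/2}\}.$$
Choose the constants in $\tau=c_\alpha\tau_*$ and $d\le c_\alpha n$ small. Then, with probability at least $1-\alpha/5$, we have $c/2\le I(F_a)\le2K$ for all $|a|\le2M$.

*Conclusion.* In (8), compare $\hat\beta_1$ with the grid point nearest to $\beta_1$. This yields
$$(c/2)|\hat\beta_1-\beta_1|\le2|I(f)|+2K/n\le K_\alpha r_n.\qquad∎$$

### A.2 The Lower Bound

We use the usual testing reduction. Suppose two mixtures of $n$-sample laws from $\mathcal P$ have $\beta_1=0$ and $\beta_1=\theta$, and their total variation distance is at most $1/4$. Then $\mathcal R(\mathcal P)\ge\theta/2$.

Let $O=(x_1,y,\delta)$, and let $\varphi$ denote the standard normal law or its density. A *latent law* is a law $P$ of $(u,O)$ with $u\in\mathbb R$. For a unit vector $\xi\in\mathbb R^{p-1}$, let $P^\xi$ be the law of $(x_-,O)$, where
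$$x_-=u\xi+(I-\xi\xi^\top)Z$$
and $Z\sim N(0,I)$ is independent of $(u,O)$. For a prior $\pi$ on $\xi$, put $P^{\pi,n}=\int(P^\xi)^{\otimes n}d\pi(\xi)$. Let $P_O$ be the marginal law of $O$, and put $\chi^2(P)=\chi^2(P\,\|\,\varphi\otimes P_O)$.

Two latent laws *match to order $L$* if they give the same value to $\mathbb E[u^j\mathbf 1\{O\in A\}]$ for all $0\le j<L$ and all measurable $A$.

**Lemma 4 (Hidden directions).** *Let $p\ge n\to\infty$.*

1. *Let $2\le s\le p^{1/2-\eta}$. Let $\pi$ be uniform on the vectors with $s-1$ entries equal to $(s-1)^{-1/2}$ and all other entries zero. Uniformly over latent laws with $n\chi^2(P)\le\eta(s-1)\log p$,*
$$\mathrm{TV}\big(P^{\pi,n},\,(N(0,I)\otimes P_O)^{\otimes n}\big)\to0.$$
2. *Let $s\ge n^{1+\eta}$, and let $\pi$ be uniform on the unit sphere of $s-1$ fixed coordinates. Suppose $P$ and $Q$ match to order $L\ge12/\eta$. Suppose also that, for some probability measure $\nu$, their densities with respect to $\varphi\otimes\nu$ have $L^2$ norms at most $K$. Then $\mathrm{TV}(P^{\pi,n},Q^{\pi,n})\to0$ uniformly.*

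*Proof.* If $P$ has density $q$ with respect to $\varphi\otimes\nu$, then $P^\xi$ has density $q(\xi^\top x_-,o)$ with respect to $N(0,I)\otimes\nu$. Expand any $F\in L^2(\varphi\otimes\nu)$ in orthonormal Hermite polynomials of $u$, with coefficients $F_j(o)$. Under $N(0,I)\otimes\nu$,
$$\mathbb E\big[F(\xi^\top x_-,O)F(\xi'^\top x_-,O)\big]=\sum_{j\ge0}(\xi^\top\xi')^j\|F_j\|_{L^2(\nu)}^2.\tag{9}$$

For part 1, take $\nu=P_O$ and $F=q$, so that $F_0=1$. Let $J$ be the size of the overlap of two independent supports. Then (9) is at most $1+\chi^2(P)J/(s-1)$. The second moment of the mixture likelihood ratio is therefore at most
$$\mathbb Ep^{\eta J}\le\Big(1+\frac{(s-1)p^\eta}{p-1}\Big)^{s-1}\le\exp(2p^{-\eta}).$$
The first inequality is the convex ordering of the hypergeometric and binomial laws. The bound tends to 1, which proves part 1.

For part 2, replace the observations from $P^\xi$ by observations from $Q^\xi$, one at a time. Consider one replacement. Let $\mathcal Z$ denote the other $n-1$ observations, and let $F$ be the difference of the two latent densities. The total variation cost of the replacement is
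$$\tfrac12\,\mathbb E\,\big\|\mathbb E[F(\xi^\top\cdot\,,\cdot)\mid\mathcal Z]\big\|_{L^1(N(0,I)\otimes\nu)}.$$
We have $F_j=0$ for $j<L$. By the Cauchy–Schwarz inequality and (9), the cost is at most $K(\mathbb E|\xi^\top\xi'|^L)^{1/2}$. Here $\xi'$ is a conditionally independent draw from the posterior of $\xi$ given $\mathcal Z$.

Consider a reference experiment in which $\mathcal Z\sim(N(0,I)\otimes\nu)^{\otimes(n-1)}$ is independent of $\xi$, and $\xi'$ is drawn from the same posterior kernel. In this experiment $\xi$ and $\xi'$ are independent. So the event $|\xi^\top\xi'|>t$ has probability at most $2e^{-(s-1)t^2/2}$.

The true experiment has a density of $L^2$ norm at most $K^n$ relative to the reference experiment. Hence
$$\mathbb P(|\xi^\top\xi'|>t)\le\sqrt2\,K^ne^{-(s-1)t^2/4}.$$
At $t=n^{-\eta/4}$, this is at most $e^{-n}$ for large $n$. Thus $\mathbb E|\xi^\top\xi'|^L\le2n^{-3}$, and the $n$ replacements cost $O(n^{-1/2})$ in total. ∎

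Fix $\varepsilon\in(0,1]$. Let $Q_\theta$ be the latent law in which $u$ and $x_1$ are independent standard normal variables, the failure hazard is $e^{\theta x_1+\varepsilon u}$, and censoring is independent with hazard 1.

**Lemma 5 (A weak frailty reveals little).** *Let $0\le\theta\le\varepsilon/5$. Under $Q_\theta$, the conditional density of $u$ given $O$ is $\bar q\varphi$, where*
$$|\bar q(u,O)-1|\le K\varepsilon\exp(|u|+x_1^2/25).$$
*In particular, $\chi^2(Q_\theta)\le K\varepsilon^2$.*

*Proof.* We have $\bar q=U/\int U\varphi$, with $U(u)=\exp(\delta\varepsilon u-ye^{\theta x_1+\varepsilon u})$. Since $(1+w)e^{-w}\le1$ for $w\ge0$, we have $|U'(u)|\le\varepsilon e^{|u|}$. So $|U(u)-\int U\varphi|\le K\varepsilon e^{|u|}$.

Put $b=|x_1|/5$. On $[-b-1,-b]$ we have $\theta x_1+\varepsilon u\le0$, and therefore $U\ge e^{-b-2}$. It follows that $\int U\varphi\ge ce^{-b^2}$. ∎

We next define an effect that fades. Fix $\tau\in(0,1]$ and put
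$$\omega_t=\begin{cases}\Big(1-\dfrac{t}{\tau(1+|x_1|)}\Big)_+,&|x_1|\le1/\tau,\\[2mm]1,&|x_1|>1/\tau,\end{cases}\qquad\lambda_t=e^{\theta x_1\omega_t},\qquad\Lambda_t=\int_0^t\lambda_w\,dw.$$
Define $\tilde Q$ in the same way as $Q_\theta$, but with failure hazard $\lambda_te^{\varepsilon u}$. This law serves only as an intermediate comparison. The next lemma shows that censoring can make a constant effect imitate the fading one.

**Lemma 6 (Masking).** *Suppose that $L=1$, or that $L$ is arbitrary and $\varepsilon=1$. There is $c_L\in(0,1/5]$ such that the following holds whenever $0\le\kappa:=\theta/(\varepsilon\tau)\le c_L$. There is a latent law $P$ that differs from $Q_\theta$ only in its censoring hazard, which is a function of $(t,x_1,u)$ with values in $[1/2,3/2]$, and*

1. *$P$ and $\tilde Q$ match to order $L$;*
2. *$\mathrm{KL}(\tilde Q\,\|\,Q_0)\le K\theta^2\tau$;*
3. *if $L=1$, then $\chi^2(P)\le K(\varepsilon^2+\kappa^2\tau)$.*

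*Proof.* We take the censoring survival function to be $e^{-t}(1+g(t,x_1,u))$. For $|x_1|>1/\tau$, put $g=0$, so that $P$ and $\tilde Q$ agree given $x_1$. Now let $|x_1|\le1/\tau$. Then $\theta|x_1|\le1$.

Put
$$S=\exp(-t\lambda_0e^{\varepsilon u}),\qquad m_j(w)=\int u^j\exp(-we^{\varepsilon u})\varphi(u)\,du.$$
Given $(x_1,u)$, the at-risk probability under $P$ is $e^{-t}S(1+g)$. The failure density is $\lambda_0e^{\varepsilon u}$ times this. Their $j$th moments in $u$ agree with those under $\tilde Q$ exactly when
$$\begin{aligned}\int u^jSg\,\varphi&=A_j:=m_j(\Lambda_t)-m_j(t\lambda_0),\\ \int u^je^{\varepsilon u}Sg\,\varphi&=B_j:=m_j'(t\lambda_0)-\frac{\lambda_t}{\lambda_0}m_j'(\Lambda_t).\end{aligned}\tag{10}$$

The first three derivatives of $m_j$ are bounded on $[0,\infty)$, uniformly in $\varepsilon$. Write $\iota_t=\mathbf 1\{t\le\tau(1+|x_1|)\}$. Then
$$|\lambda_t-\lambda_0|+|\Lambda_t-t\lambda_0|\le K\theta|x_1|,\qquad|\partial_t\lambda_t|\le K\theta\iota_t/\tau.$$
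Hence $A_j$ and $B_j$ vanish at $t=0$ and are bounded by $K_L\theta|x_1|$. Their time derivatives are bounded by $K_L\theta(|x_1|+\iota_t/\tau)$.

Let $\psi$ be the vector of the $2L$ functions $u^j$ and $u^j(e^{\varepsilon u}-1)/\varepsilon$, for $0\le j<L$. Put $\Gamma=\int_{-1}^1\psi\psi^\top\varphi$. These functions are linearly independent, so $\Gamma$ is invertible. For $L=1$, its inverse is bounded uniformly in $\varepsilon$, because $\psi\to(1,u)$ as $\varepsilon\to0$. Thus
$$g=\mathbf 1\{|u|\le1\}\,S^{-1}\psi^\top\Gamma^{-1}\begin{pmatrix}A\\(B-A)/\varepsilon\end{pmatrix}$$
solves (10) and vanishes at $t=0$. It satisfies
$$|g|\le K_L\kappa\tau|x_1|,\qquad|\partial_tg|\le K_L\kappa(\tau|x_1|+\iota_t).\tag{11}$$
For small $c_L$, both bounds are at most $1/4$. The censoring hazard $1-\partial_tg/(1+g)$ then lies in $[1/2,3/2]$.

*Part 1.* The censoring density equals minus the time derivative of the at-risk probability, minus the failure density. The atom at $y=1$ is the at-risk probability at time 1. So (10) matches every part of the observed law.

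*Part 2.* The likelihood formula for hazards gives
$$\mathrm{KL}(\tilde Q\,\|\,Q_0)\le\mathbb E\Big[e^{\varepsilon u}\int_0^1(\lambda_t\log\lambda_t-\lambda_t+1)\,dt\Big]\le K\theta^2\,\mathbb E\Big[x_1^2e^{2|x_1|}\int_0^1\omega_t^2\,dt\Big].$$
In both cases of the definition of $\omega_t$, the last integral is at most $\tau(1+|x_1|)$.

*Part 3.* Write $dP/dQ_\theta=1+\varrho$. For an observation censored before time 1, $\varrho=g-\partial_tg$ at $t=y$. Otherwise $\varrho=g$ at $t=y$. By (11), $\varrho_*=\sup_u|\varrho|$ is at most $1/2$, and
$$\varrho_*\le K\kappa\big(\tau|x_1|+\iota_y\mathbf 1\{\delta=0,\,y<1\}\big).$$
Under $Q_\theta$ and given $x_1$, the indicator term has mean at most $\tau(1+|x_1|)$.

Under $P$, the conditional density of $u$ given $O$ is $q\varphi$, where
$$q=\frac{\bar q(1+\varrho)}{1+\int\bar q\varrho\,\varphi}.$$
Thus $|q-\bar q|\le4\bar q\varrho_*$. Also $P_O\le\frac32(Q_\theta)_O$. Lemma 5 applies because $\theta/\varepsilon=\kappa\tau\le1/5$, and it gives
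$$\chi^2(P)\le K\,\mathbb E_{Q_\theta}\big[e^{2x_1^2/25}(\varepsilon^2+\varrho_*^2)\big]\le K(\varepsilon^2+\kappa^2\tau).\qquad∎$$

**Proof of Theorem 2.** The laws $P^\xi$ and $Q_0^\xi$ are Cox models with $x\sim N(0,I)$ and $h_0=1$. Their coefficients are $(\theta,\varepsilon\xi)$ and $(0,\varepsilon\xi)$. Under either prior of Lemma 4, they belong to $\mathcal P_G(s)$ for every $G$, with $\gamma=0$. Let $b>0$ be a small constant depending on $\eta$.

*Case 1: $k\le\sqrt n$.* Compare $\beta=0$ with $\beta=bn^{-1/2}e_1$, under independent censoring with hazard 1. The $n$-sample Kullback–Leibler divergence is at most $Kb^2$. This proves the bound $c_\alpha n^{-1/2}$, and it does so for every $p$ and $s$.

*Case 2: $k>\sqrt n$ and $2\le s\le p^{1/2-\eta}$.* Take
$$L=1,\qquad\tau=\tau_*,\qquad\varepsilon=b\sqrt{\min(k,n)/n},\qquad\theta=b^2r_n.$$
Then $\kappa=b\{\tau^3\min(k,n)\}^{-1/2}\le b$. We also have $\kappa^2\tau\le b^2k/n$. For $k\le n$ this follows from $\tau\ge\sqrt n/k$, and for $k>n$ it follows from $\kappa\le b$.

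By Lemmas 5 and 6, both $n\chi^2(P)$ and $n\chi^2(Q_0)$ are at most $Kb^2k$. So Lemma 4(1) applies to both laws. Since $P_O=\tilde Q_O$, Pinsker's inequality gives
$$\mathrm{TV}(P^{\pi,n},Q_0^{\pi,n})\le o(1)+\sqrt{n\,\mathrm{KL}(\tilde Q\,\|\,Q_0)/2}\le o(1)+Kb^2\le1/4.$$

*Case 3: $s\ge n^{1+\eta}$.* Here $r_n=n^{-1/3}$. Take $L=\lceil12/\eta\rceil$, $\varepsilon=1$, $\tau=n^{-1/3}$ and $\theta=b\tau$, with $b\le c_L$.

Let $\nu$ be the product of the law of $x_1$ and a law for $(y,\delta)$. The latter puts mass $1/3$ uniformly on each of $[0,1)\times\{0\}$ and $[0,1)\times\{1\}$, and mass $1/3$ at $(1,0)$. The densities of $P$ and $\tilde Q$ with respect to $\varphi\otimes\nu$ are at most $Ke^{|x_1|+|u|}$. Lemma 4(2) therefore gives $\mathrm{TV}(P^{\pi,n},\tilde Q^{\pi,n})\to0$.

By convexity and Lemma 6(2), $\mathrm{TV}(\tilde Q^{\pi,n},Q_0^{\pi,n})\le K\sqrt{n\theta^2\tau}=Kb$. The testing reduction completes the proof. ∎

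### A.3 Models without Sparsity

**Proof of Theorem 3.** Part 2 follows from Theorems 1 and 2. The lower bounds in part 1 follow from Case 1 above. It remains to construct a root-$n$ estimator when $p\le n^{1-\eta}$.

Put $L=\lceil2/\eta\rceil$ and $\varepsilon=\sqrt{p\log p/n}$. Split the pairs of Step 2 into $L^L+2$ blocks, each of size $m\ge c_\alpha n$. Compute $\tilde\beta$ from the first block, and put $\Delta=\beta-\tilde\beta$. On the second block, compute the sample version $\hat J$ of
$$J=\mathbb E[DD^\top\ell''(\tilde\beta^\top D)].$$
Since $1/\ell''(t)\le4e^{|t|}$, Lemma 1 and the Cauchy–Schwarz inequality give $J\succeq cI$. With probability at least $1-\alpha/2$, we have $\|\Delta\|_2+\|\hat J-J\|\le K_\alpha\varepsilon$. Fix two such blocks.

*A deterministic iteration.* The Taylor polynomial of the population score at $\tilde\beta$ is
$$\Phi(b)=\sum_{l=0}^L\frac1{l!}\,\mathbb E\big[D\,\ell^{(l+1)}(\tilde\beta^\top D)\,(b^\top D)^l\big].$$
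Each derivative of $\ell$ is bounded, and the population score vanishes at $\beta$. Hence $\|\Phi(\Delta)\|_2\le K_\alpha\varepsilon^{L+1}$. Also $\|\nabla\Phi(b)-J\|\le K_\alpha\|b\|_2$ for $\|b\|_2\le1$.

Let $b_0=0$ and $b_{j+1}=b_j-\hat J^{-1}\Phi(b_j)$. By induction, $\|b_j\|_2\le K_\alpha\varepsilon$ and
$$\|b_{j+1}-\Delta\|_2\le K_\alpha\varepsilon\|b_j-\Delta\|_2+K_\alpha\varepsilon^{L+1}.$$
Thus $\|b_L-\Delta\|_2\le K_\alpha\varepsilon^{L+1}\le n^{-1/2}$.

*An unbiased version.* Put $B_0=0$. Given independent copies $B^{(1)},\dots,B^{(L)}$ of $B_j$ and a fresh block, put
$$B_{j+1}=B^{(1)}-\hat J^{-1}\sum_{l=0}^L\frac1{l!\,m}\sum_{i=1}^mD_i\,\ell^{(l+1)}(\tilde\beta^\top D_i)\prod_{r=1}^lD_i^\top B^{(r)}.$$
Computing $B_L$ uses at most $L^L$ blocks. Independence gives $\mathbb EB_j=b_j$.

We show by induction that $\operatorname{Cov}(B_j)\preceq K_\alpha I/n$. Since $p\le n$, this bound also gives $\mathbb E\|B_j\|_2^2\le K_\alpha$. Fix a unit vector $a$, and consider the term of order $l$ in $a^\top B_{j+1}$.

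Given the copies, this term has variance at most $(K_\alpha/n)\prod_{r\le l}\|B^{(r)}\|_2^2$, by Hölder's inequality. That bound has expectation at most $K_\alpha/n$.

The conditional mean of the term is a multilinear form in $B^{(1)},\dots,B^{(l)}$, with operator norm at most $K_\alpha$. By the Efron–Stein inequality and the induction hypothesis, its variance is at most
$$\sum_{r\le l}\frac{K_\alpha}n\prod_{r'\le l,\ r'\ne r}\mathbb E\|B^{(r')}\|_2^2\le\frac{K_\alpha}n.$$
The number of terms and the number of steps depend only on $\eta$, so the induction is complete.

By Chebyshev's inequality, the first coordinate of $\tilde\beta+B_L$ is within $K_\alpha n^{-1/2}$ of $\beta_1$ with conditional probability at least $1-\alpha/2$. ∎

### A.4 The Two Comparisons

**Proof of Theorem 4(1).** The term $n^{-1/2}$ comes from Case 1 above. For the other term, take $\varepsilon^2=b\min(1,k/n)$ with $b\le1/100$ small, and put $\theta=\varepsilon^2$.

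Obtain a latent law $Q'$ from $Q_\theta$ by replacing $u$ with $u+\varepsilon x_1$ and leaving $O$ unchanged. In the new variable, the failure hazard is $e^{\varepsilon u}$. So $Q'^{\,\xi}$ is a Cox model with $\beta=(0,\varepsilon\xi)$, whereas $Q_\theta^\xi$ has $\beta_1=\theta$. The predictors under $Q'^{\,\xi}$ are Gaussian and $M$-regular. Their graph is a star joining node 1 to the unknown support of $\xi$.

The two latent laws give $O$ the same distribution. Under $Q'$, the conditional density of $u$ given $O$, relative to $\varphi$, is
$$q'=\bar q(u-\varepsilon x_1,O)\exp(\varepsilon x_1u-\varepsilon^2x_1^2/2).$$
By Lemma 5,
$$|q'-1|\le K\varepsilon(1+u^2+x_1^2)\exp\big(|u|+|x_1|+x_1^2/25+|x_1u|/10\big).$$
Hence $\chi^2(Q')\le K\varepsilon^2$, and also $\chi^2(Q_\theta)\le K\varepsilon^2$. By Lemma 4(1), both mixtures are within $o(1)$ of the same law. The testing reduction gives the bound $\theta/2$. ∎

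**Proof of Theorem 4(2).** The lower bound is again Case 1. For the upper bound, all $O_P$ statements are uniform over the class.

Let $\sigma^2=\mathbb Ez^2$. The usual residual variance $\hat\sigma^2$ from Step 1 has error $O_P(n^{-1/2})$. Given the first block, put $\vartheta=\operatorname{Cov}(\tilde z,\beta^\top x)$. Lemma 2 gives $\vartheta=\sigma^2\beta_1+O_P(n^{-1/2})$. It therefore suffices to estimate $\vartheta$, which we may assume lies in $[-K,K]$.

Let $v=\operatorname{Var}(\beta^\top x)\in[0,M^3]$. For $Z\sim N(0,1)$, define
$$\Lambda(H,v)=-\log\mathbb E\exp(-He^{\sqrt vZ}).$$
This function is smooth up to the boundary of $[0,1]\times[0,M^3]$, because $\partial_v\mathbb EF(\sqrt vZ)=\frac12\mathbb EF''(\sqrt vZ)$. Its expansion at $H=0$ is
$$\Lambda=e^{v/2}H-\tfrac12e^v(e^v-1)H^2+O(H^3).$$
Near $H=0$ we may therefore write $H\partial_H\Lambda=\Lambda\,\psi(\Lambda,v)$. The function $\psi$ is smooth, with $\psi(0,v)=1$ and $\partial_\Lambda\psi(0,v)=-(e^v-1)/2$. So there is a constant $\Lambda_*>0$ such that, for $\Lambda\le\Lambda_*$,
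$$1/2\le\psi\le2,\qquad\partial_v\partial_\Lambda\log\psi\le-1/4.\tag{12}$$

Choose a small constant $t_1$, and put $t_2=2t_1$ and $\Lambda_j=\Lambda(H_0(t_j),v)$. Then $\Lambda_1\ge c$, $\Lambda_2-\Lambda_1\ge c$, $\Lambda_2\le\Lambda_*/2$ and $\mathbb P(y\ge t_2)\ge1/2$. Independent censoring and Gaussian integration by parts give
$$\mathbb E[\tilde z\mid y\ge t_j]=-\vartheta\Lambda_j\psi(\Lambda_j,v).$$

On a fresh block, the risk-set mean estimates the left side with error $O_P(n^{-1/2})$. The Nelson–Aalen estimator does the same for $\Lambda_j$, which is the marginal cumulative hazard. Indeed, its error is a martingale with predictable variation at most $K/n$ while a quarter of the block remains at risk.

Fit $(\hat\vartheta,\hat v)\in[-K,K]\times[0,M^3]$ to the two estimated equations by least squares. Write $\psi_j=\psi(\Lambda_j,\cdot)$. Then
$$e:=\max_{j=1,2}|\hat\vartheta\psi_j(\hat v)-\vartheta\psi_j(v)|=O_P(n^{-1/2}).$$
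Eliminating $\hat\vartheta$ gives
$$|\vartheta|\,|\psi_1(v)\psi_2(\hat v)-\psi_2(v)\psi_1(\hat v)|\le4e.$$
By (12), $\log(\psi_2/\psi_1)$ has derivative at most $-c$. Hence $|\vartheta||\hat v-v|\le Ke$, and the equation for $j=1$ then gives $|\hat\vartheta-\vartheta|\le Ke$. The estimator $\hat\vartheta/\hat\sigma^2$ has the required rate. ∎
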